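# Fixed-Budget Best Arm Identification under a Known Gap: The Exact Minimax Exponent for Seven or More Sub-Gaussian Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter with a fixed budget must decide how to divide it among competing treatments. This study considers the classical indifference-zone version of this problem. There are $K$ treatment arms with $\sigma$-sub-Gaussian outcomes, and the best expected outcome exceeds all others by at least a known $\Delta>0$. For every $K\ge7$, we prove that the minimax probability of misidentification over all adaptive experiments with budget $T$ is
$$\exp\Big(-\frac{K-1}{2K^2}\,\frac{\Delta^2}{\sigma^2}\,T+o(T)\Big).$$
The lower bound holds even for an experimenter who knows that the outcomes are Gaussian and knows everything except the label of the best treatment arm. The matching experiment uses only $K$, $T$ and $\Delta$. It draws the treatment arm that maximizes the sample average plus a bonus inversely proportional to the number of draws. Hence, for $K\ge7$, not knowing the means, the variances and the shapes of the distributions causes no loss in the worst-case exponent. Under complete Gaussian information with equal gaps and variances, we also determine, for every $K\ge2$, the trade-off among the exponents of the candidates for the best treatment arm. For $3\le K\le6$ with only $\Delta$ known, we determine the minimax exponent only up to a factor of $8/9$.

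## 1. Introduction

Selecting the best of several treatments from noisy outcomes is one of the oldest tasks in experimental design. In the formulation of Bechhofer (1954), the experimenter names the smallest difference $\Delta$ worth detecting. The selection should then be reliable whenever the best treatment arm leads by at least $\Delta$. When the total sample size is fixed and samples may be allocated adaptively, the task is called fixed-budget *best arm identification* (BAI, Audibert et al., 2010). The probability of misidentification decays exponentially in the budget, and we ask for the optimal exponent.

Kato et al. (2023) argue that the answer should depend on what is known before the experiment. They call the effect of missing distributional knowledge *information loss*, and they let the experimenter favor a set of *hypothetical best treatment arms*. Their optimality claims for $K\ge3$ concern experiments whose limiting allocation is the same under all distributions. With equal variances, and in units of $\Delta^2/\sigma^2$, their worst-case exponent for this class is $1/(4K)$, which is that of uniform sampling. Without the restriction, they state the bound $1/(2K)$. This leaves two questions. What is the optimal exponent over all experiments? How much of it is lost when the distributions are unknown?

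We answer both questions for $K\ge7$ treatment arms with a common sub-Gaussian parameter and a known $\Delta$. The optimal exponent is
$$c_K=\frac{K-1}{2K^2},$$
and none of it is lost. The optimal experiment needs asymptotically a fraction $K/(2(K-1))$ of the budget of the best non-adaptive one. Its exponent also exceeds $1/(2(1+\sqrt{K-1})^2)$. This is the exponent at equal gaps of the oracle allocation of Glynn & Juneja (2004), which is computed from the true distributions.

*Table 1.* Optimal worst-case exponents in units of $\Delta^2/\sigma^2$.

| Experiments | Available information | Exponent | Range |
|---|---|---|---|
| Non-adaptive | complete, or none | $1/(4K)$ | $K\ge2$ |
| Adaptive | complete, except the label | $(K-1)/(2K^2)$ | $K\ge2$ |
| Adaptive | gap unknown | at most $1/(2(K+2))$ | $K\ge3$ |
| Adaptive | $\Delta$ only | $(K-1)/(2K^2)$ | $K\ge7$ |

To our knowledge, this exponent was previously known only for $K=2$ (Kaufmann et al., 2016). Komiyama et al. (2022) express minimax exponents as limits of multi-stage games, without evaluating them. The recent preprint arXiv:2612.46213 solves a different problem, in which one guarantee must hold at all gaps. Appendix A discusses these and other studies.

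**Organization.** Section 2 formulates the problem, and Section 3 states the main theorem. Section 4 derives lower bounds. Section 5 compares designs by the information that they use. Section 6 presents the optimal experiment. The proofs are in Appendices B–E.

## 2. Problem Setting

There are $K\ge2$ treatment arms and a budget of $T$ rounds. In round $t$, the experimenter draws $A_t\in[K]=\{1,\dots,K\}$ and observes its outcome.

**Potential outcomes.** The vectors $(Y_t^1,\dots,Y_t^K)$ are i.i.d. over $t$ with distribution $P$, and only $Y_t^{A_t}$ is observed. Let $\mu_a=\mathbb E_P[Y^a_t]$, and let $a^*(P)$ be the treatment arm with the largest mean.

**Statistical models.** Let $\mathcal P(\Delta,\sigma)$ be the set of all $P$ such that
$$\mu_{a^*(P)}-\mu_a\ge\Delta\quad(a\ne a^*(P)),\qquad \mathbb E_P\big[e^{\lambda(Y^a_t-\mu_a)}\big]\le e^{\lambda^2\sigma^2/2}\quad(a\in[K],\ \lambda\in\mathbb R).$$
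The means are otherwise arbitrary, and the shapes and variances may differ across treatment arms.

Let $P_a\in\mathcal P(\Delta,\sigma)$ be the model in which treatment arm $a$ follows $\mathcal N(\Delta,\sigma^2)$ and all others follow $\mathcal N(0,\sigma^2)$. An experimenter who knows that $P\in\{P_1,\dots,P_K\}$ has *complete information*: only the answer itself is unknown.

**Experiment.** An experiment $\pi$ consists of a sampling rule, which chooses $A_t$ from past observations, and a recommendation $\widehat a_T$. Both may be randomized and may depend on $T$. We impose no other restriction.

**Probability of misidentification.** For a class $\mathcal P$ of models, let
$$e_T(\mathcal P)=\inf_\pi\sup_{P\in\mathcal P}\mathbb P_P\big(\widehat a_T\ne a^*(P)\big).$$

**Hypothetical best treatment arms.** An experimenter may want a smaller error when a favored treatment arm is the best. We call $E\in[0,\infty)^K$ *attainable under complete information* if some sequence of experiments satisfies
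$$\liminf_{T\to\infty}-\frac1T\log\mathbb P_{P_a}(\widehat a_T\ne a)\ge E_a\frac{\Delta^2}{\sigma^2}\qquad\text{for all }a\in[K].$$

**Notation.** Let $z_+=\max\{z,0\}$, and let $E_{(2)}$ be the second largest coordinate of $E$. Let $S_a(n)$ be the sum of the first $n$ outcomes observed from treatment arm $a$. We write KL for the Kullback–Leibler divergence.

## 3. Summary of Main Contributions

**Theorem 3.1 (Exact minimax exponent).** *Let $K\ge7$ and $\Delta,\sigma>0$. For every class $\mathcal P$ with $\{P_1,\dots,P_K\}\subset\mathcal P\subset\mathcal P(\Delta,\sigma)$,*
$$\lim_{T\to\infty}-\frac1T\log e_T(\mathcal P)=\frac{K-1}{2K^2}\,\frac{\Delta^2}{\sigma^2}.$$
*The limit is attained by the experiment of Section 6, which depends only on $K$, $T$ and $\Delta$.*

The smallest class in the theorem has $K$ elements, whereas the largest is nonparametric. For both, the smallest budget that guarantees error at most $\delta$ is
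$$(1+o(1))\,\frac{2K^2}{K-1}\,\frac{\sigma^2}{\Delta^2}\log\frac1\delta\qquad(\delta\to0).$$

Theorem 3.1 follows from two finite-sample bounds, Theorems 4.2 and 6.1. The lower bound changes the measure to an outcome process that switches once, at a time determined by the sampling rule. The upper bound uses a sampling rule whose numbers of draws encode the evidence against every treatment arm. This turns the large-deviation analysis of an adaptive experiment into an inequality on a simplex.

## 4. Information Theoretic Lower Bounds

### 4.1. A Switching Alternative

The usual change of measure compares the true model with one fixed alternative. We use an alternative that reacts to the experiment and keeps two answers plausible until the end. The construction adapts the strategy of a liar in a question game (Berlekamp, 1964; Spencer & Winkler, 1992).

**Lemma 4.1.** *Let $P^+,P^-,Q^+,Q^-$ be mutually absolutely continuous distributions with*
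$$\mathrm{KL}(Q^-,P^-)=\mathrm{KL}(Q^+,P^+)=\alpha\le\beta=\mathrm{KL}(Q^-,P^+)=\mathrm{KL}(Q^+,P^-).$$
*Suppose that each of the four log-likelihood ratios has variance at most $V>0$ under its first distribution. Let $\mathbb P_a$ refer to the model in which treatment arm $a$ follows $P^+$ and the others follow $P^-$. Take $B\subset[K]$ with $|B|\ge2$, and integers $h_a\ge1$ with $\sum_{a\in B}h_a\ge T$. Then, for every experiment, some $a\in B$ satisfies*
$$\mathbb P_a(\widehat a_T\ne a)\ge\frac1{2K}\exp\Big(-\alpha T-(\beta-\alpha)h_a-\sqrt{2KVT}\Big).$$

The proof is in Appendix B.

### 4.2. The Lower Bound under Complete Information

Fix $s\in(0,1/2]$. Let $P^-,Q^-,Q^+,P^+$ be Gaussian with variance $\sigma^2$ and means $0$, $s\Delta$, $(1-s)\Delta$ and $\Delta$. In units of $\Delta^2/\sigma^2$, Lemma 4.1 applies with
$$\alpha=s^2/2,\qquad\beta-\alpha=1/2-s,\qquad V=1.\tag{1}$$
Taking $B=[K]$, $s=1/K$ and $h_a=\lceil T/K\rceil$ gives the following bound.

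**Theorem 4.2 (Lower bound).** *For all $K\ge2$ and $T\ge1$, every experiment satisfies*
$$\max_{a\in[K]}\mathbb P_{P_a}(\widehat a_T\ne a)\ge\frac1{2K}\exp\Big(-(c_KT+1)\frac{\Delta^2}{\sigma^2}-\sqrt{2KT}\,\frac\Delta\sigma\Big).$$

## 5. Categories of Experimental Designs by Available Information

**(A) Non-adaptive experiments.** If the numbers of draws are fixed in advance, some two treatment arms $a,b$ receive at most $2T/K$ draws together. Testing $P_a$ against $P_b$ then limits the exponent to $\Delta^2/(4K\sigma^2)$. Uniform sampling attains this classical value.

**(B) Adaptive experiments with complete information.** Here Lemma 4.1 is sharp for every $K$ and for unequal exponents as well.

**Theorem 5.1 (Trade-off under complete information).** *Let $K\ge2$ and $E\in[0,\infty)^K$ with $E_{(2)}>0$. Then $E$ is attainable under complete information if and only if*
$$\sum_{a\in[K]}(E_a-\lambda)_++\sqrt{2\lambda}\le\frac12\qquad\text{for all }\lambda\in[0,E_{(2)}].\tag{2}$$

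**Corollary 5.2 (Hypothetical best treatment arms).** *Under complete information, the largest common exponent of $m\ge2$ hypothetical best treatment arms is $c_m$. If they receive this exponent and $m<K$, the largest common exponent of the other treatment arms is $1/(2mK)$.*

The proofs are in Appendix D. The experiment used there compares each outcome with the known midpoint $\Delta/2$, so it is unavailable when the means are unknown.

**(C) Adaptive experiments with an unknown gap.** Knowledge of $\Delta$ cannot be dropped from Theorem 3.1.

**Proposition 5.3.** *Let $K\ge3$ and $\gamma>0$. Suppose that one sequence of experiments has exponent at least $\gamma\Delta^2/\sigma^2$ under every Gaussian model in $\mathcal P(\Delta,\sigma)$, for every $\Delta>0$. Then $\gamma\le1/(2(K+2))<c_K$.*

The proof is in Appendix E.

**(D) Adaptive experiments with only $\Delta$ known.** This is the case of practical interest, and it is the subject of the next section.

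## 6. The RB-CR Experiment

Our experiment combines a *reciprocal-bonus* (RB) sampling rule with a *count-based recommendation* (CR) rule. Let $K\ge7$ and $T\ge K+2$, and set
$$T'=T-K-1,\qquad\ell=\frac{K-2}{2K^2},\qquad\nu=\frac{2(K-2)^2}{K^2(K-3)}.$$

### 6.1. Sampling and Recommendation Rules

After $n\ge1$ draws, treatment arm $a$ has the index
$$U_a(n)=\frac{S_a(n)}n+\frac{\ell\Delta T'}n,$$
and $U_a(0)=+\infty$.

> **Algorithm 1** RB-CR experiment.
>
> **Parameter:** the gap $\Delta$.
>
> **Sampling:** For $t=1,\dots,T$, draw a treatment arm $A_t$ with the largest current index. Let $M_t$ be that index.
>
> **Counts:** Let $t^*$ be the last round at which $M_t$ attains its minimum. Let $N_a$ be the number of draws of $a$ before round $t^*$. Set
> $$n_a=(N_a-1)/T',\qquad r=(T-t^*)/T',\qquad a^\circ\in\arg\max_a n_a.$$
>
> **Recommendation:** If $n_{a^\circ}\ge\min\{\nu,\ 1/K+\sqrt{r/3}\}$, recommend $a^\circ$. Otherwise recommend $A_T$.

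Ties are broken by a fixed rule. The indices of all treatment arms descend to the common level $\theta=\min_tM_t$, which takes the place of the unknown midpoint. After round $t^*$, one treatment arm stays above this level and receives all remaining draws.

There are thus two kinds of evidence for being the best. A treatment arm may have taken long to descend to $\theta$, or it may have stayed above $\theta$ at the end. The recommendation rule weighs one against the other.

### 6.2. Probability of Misidentification and Asymptotic Optimality

**Theorem 6.1 (Upper bound).** *Let $K\ge7$, $T\ge K+2$ and $x=(c_KT-25)_+\Delta^2/\sigma^2$. For every $P\in\mathcal P(\Delta,\sigma)$, the RB-CR experiment satisfies*
$$\mathbb P_P\big(\widehat a_T\ne a^*(P)\big)\le K\,T^K(1+x)^K e^{-x}.$$

The proof is in Appendix C. Together with Theorem 4.2, this proves Theorem 3.1. If the best treatment arm is known to lie in a set of $m\ge7$ hypothetical best treatment arms, running the experiment on that set attains the exponent $c_m$ of Corollary 5.2.

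The constant $c_K$ also governs bounded outcomes in the small-gap regime.

**Corollary 6.2 (Bounded outcomes).** *Let $K\ge7$, and let $\mathcal P$ consist of all models with outcomes in $[0,1]$ and gap at least $\Delta$. As $\Delta\to0$, the lower and upper limits in $T$ of $-T^{-1}\log e_T(\mathcal P)$ both equal $2(K-1)\Delta^2/K^2+O(\Delta^4)$.*

An overstated $\Delta$ does not destroy consistency.

**Proposition 6.3 (Consistency).** *Let $K\ge7$ and $\Delta>0$. Under every model with sub-Gaussian outcomes and a unique best treatment arm, the probability of misidentification of the RB-CR experiment tends to zero.*

For the remaining values of $K$, we do not obtain the exact exponent. A simpler tuning gives the following bound.

**Proposition 6.4 (Any number of treatment arms).** *Let $K\ge2$. In Algorithm 1, use $\ell=1/(2(K+2))$ and replace the threshold by $4\ell$. Then the bound of Theorem 6.1 holds with $1/(2(K+2))$ in place of $c_K$.*

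Since $1/(2(K+2))\ge\frac89c_K$, the information loss for $3\le K\le6$ is at most one ninth of the exponent.

## 7. Conclusion

We determined the minimax exponent of fixed-budget BAI under a known gap for $K\ge7$ treatment arms with a common sub-Gaussian parameter. In this range, knowing $\Delta$ is worth as much as knowing the least favorable distributions completely. The exact exponent for $3\le K\le6$ is not settled here. Neither is the exponent for known unequal variances, because our lower bound uses the symmetry between treatment arms. We have not optimized the polynomial factor in Theorem 6.1.

## A. Related Work

Audibert et al. (2010) introduce an index rule with a square-root bonus, and they prove lower bounds for instances known up to a permutation. Their bounds, and those of Carpentier & Locatelli (2016), leave constant factors in the exponent. Hassidim et al. (2020) obtain the optimal leading constant for selecting an $\varepsilon$-best arm when the number of arms is large. Our result is exact at each fixed $K\ge7$.

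When nothing is known about the gaps, no experiment matches the static oracle on all instances in general (Degenne, 2023; Goldberger, 2026). Imbens et al. (2025) show that elimination designs dominate uniform sampling for $K\ge3$ Gaussian arms. The preprint arXiv:2612.46213 finds the largest fraction of the two-arm exponent that can be guaranteed without knowing the gap. Proposition 5.3 is only a crude bound for that problem, included to separate it from ours.

The complete-information problem is a case of controlled sensing (Nitinawarat et al., 2013). The rule of drawing the most likely candidate, which we use in Appendix D, goes back to work on optimal scanning (Zigangirov, 1966). Castañón (1995) shows that it is Bayes optimal at a fixed horizon under a symmetry condition. For $K=3$, the problem is analogous to sending three messages with feedback, whose exponent for the binary symmetric channel is due to Berlekamp (1964). Theorem 5.1 adds the explicit region (2). Our main contribution is attaining $c_K$ without knowing the means.

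Describing an index rule through the running minimum of its indices is a familiar device. Li et al. (2025) use it for greedy selection procedures.

## B. Proof of Lemma 4.1

Define a law $\mathbb Q$ of the history as follows. Outcomes are generated from $Q^-$ until all but one of the treatment arms $a\in B$ have been drawn at least $h_a$ times. Suppose that this happens at the end of round $\tau$. Let $b=A_\tau$, and let $b'$ be the member of $B$ that has not reached its quota. After round $\tau$, outcomes of $b$ come from $Q^+$ and all other outcomes come from $Q^-$.

Call a round a *mismatch for $a$* in either of two cases:

- $A_t=a$ and the outcome comes from $Q^-$;
- $A_t\ne a$ and the outcome comes from $Q^+$.

On every history, at least two members $a$ of $B$ have at most $h_a$ mismatches. If there is no switch, two members have been drawn fewer than $h_a$ times, and the claim is clear. If there is a switch, $b$ has exactly $h_b$ mismatches. Moreover, at least $\sum_{a\in B\setminus\{b'\}}h_a$ rounds up to $\tau$ draw other treatment arms and are not mismatches for $b'$. Hence $b'$ has at most $T-\sum_{a\in B\setminus\{b'\}}h_a\le h_{b'}$ mismatches.

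Let $\Lambda_a=\log(d\mathbb Q/d\mathbb P_a)$. Given the past and $A_t$, its increment in round $t$ has $\mathbb Q$-mean $\beta$ on a mismatch and $\alpha$ otherwise. Its conditional variance is at most $V$. By Chebyshev's inequality and a union bound, with $\mathbb Q$-probability at least $1/2$ the martingale parts of all $\Lambda_a$ are at most $\sqrt{2KVT}$.

One of the two members found above differs from $\widehat a_T$. Therefore, for some $a\in B$, the event
$$\mathcal E=\Big\{\widehat a_T\ne a,\ \ \Lambda_a\le\alpha T+(\beta-\alpha)h_a+\sqrt{2KVT}\Big\}$$
has $\mathbb Q(\mathcal E)\ge1/(2K)$. The lemma follows from $\mathbb P_a(\mathcal E)=\mathbb E_{\mathbb Q}[e^{-\Lambda_a}\mathbb 1_{\mathcal E}]$. ∎

## C. Proofs of the Upper Bounds (Theorem 6.1 and Proposition 6.4)

We divide all outcomes by $\Delta$, so that $\Delta=1$ and $\sigma$ stands for $\sigma/\Delta$. The law of the history is unchanged if each treatment arm has its own independent i.i.d. sequence of outcomes, which are read in order. We use this representation and write $Z_a(n)=S_a(n)-n\mu_a$.

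### C.1. Preliminaries

Let $\phi(n,z)=z_+^2/(2n)$ for $n>0$. Set $\phi(0,z)=0$ for $z\le0$ and $\phi(0,z)=\infty$ for $z>0$. Then
$$\phi(n,z)=\sup_{\lambda\ge0}\{\lambda z-n\lambda^2/2\}.\tag{3}$$
Thus $\phi$ is nondecreasing in $z$, positively homogeneous and subadditive. We call the inequality $\phi(n,z)+\phi(n',z')\ge\phi(n+n',z+z')$ *merging*.

Suppose that $X$ or $-X$ is a sum of $n$ centered outcomes. By the Chernoff bound, $\phi(n,X)/\sigma^2$ is stochastically dominated by a standard exponential variable. Hence, for at most $K+1$ such sums $X_j$ over fixed disjoint blocks of lengths $m_j$,
$$\mathbb P\Big(\sum_j\phi(m_j,X_j)\ge\sigma^2x\Big)\le e^{-x}\sum_{k=0}^K\frac{x^k}{k!}\le(1+x)^Ke^{-x}\qquad(x\ge0).\tag{4}$$

### C.2. Reduction to an Inequality on the Simplex

Let $\theta=M_{t^*}$, $b=A_{t^*}$, $R=T-t^*$ and $L=\ell T'$. Since $T>K$, the level $\theta$ is finite and every $N_a\ge1$. Also,
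$$\sum_an_a+r=1.$$
At round $t^*$ all indices are at most $\theta$, and that of $b$ equals $\theta$. In every later round the largest index exceeds $\theta$, so only $b$ is drawn. In particular, $b=A_T$. Finally, a treatment arm has index at least $\theta$ whenever it is drawn. These facts give, for all $a$,
$$S_a(N_a)\le\theta N_a-L,\qquad S_a(N_a-1)\ge\theta(N_a-1)-L,\qquad S_b(N_b+R)-S_b(N_b)\ge\theta R.\tag{5}$$

For a point $(n_1,\dots,n_K,r)$ of the simplex, treatment arms $i,b$ and $y\in\mathbb R$, define
$$F_i(y)=\phi\big(n_i,n_i(1-y)+\ell\big)+\sum_{j\ne i}\phi(n_j,n_jy-\ell)+\mathbb 1[i\ne b]\,\phi(r,ry).$$
This is the large-deviation cost of the observed counts when $i$ is the best treatment arm. The variable $y$ represents the unknown level of the means.

**Lemma C.1.** *Run Algorithm 1 with a bonus parameter $0<\ell\le1/(2K)$ and a threshold that is always at least $1/K$. Let $0<\gamma\le\min\{6\ell/5,\ 1/(2(K+1))\}$. Suppose that, at every point of the simplex and for every $b$, each treatment arm $i$ that is not recommended satisfies $\inf_yF_i(y)\ge\gamma$. Then the probability of misidentification under any $P\in\mathcal P(1,\sigma)$ is at most $KT^K(1+x)^Ke^{-x}$, where $x=(\gamma T-25)_+/\sigma^2$.*

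*Proof.* We may assume $\gamma T>25$. Then $\gamma T'\ge\gamma T-1/2>24$, so $\ell T'\ge20$.

Let $i=a^*(P)$, and suppose that $i$ is not recommended. Put $y=\theta-\mu_i+1$, so that $\theta-\mu_j\ge y$ for $j\ne i$. By (5),
$$-Z_i(N_i)\ge(1-y)N_i+L,\qquad Z_j(N_j-1)\ge y(N_j-1)-L\quad(j\ne i).$$
If $b\ne i$, we also have $Z_b(N_b+R)-Z_b(N_b)\ge yR$. Let $W$ be the sum of $\phi$ over these disjoint blocks, evaluated at their lengths and the left-hand sides. Then $W\ge T'F_i^+(y)$, where $F_i^+$ is $F_i$ with $n_i$ replaced by $n^+=n_i+1/T'$ in the first term.

We claim that $F_i^+(y)\ge\gamma-25/(2T')$. Assume $F_i^+(y)<\gamma$, since otherwise there is nothing to prove. We first show that $n^+\ge\ell/4$.

Suppose that $n^+<\ell/4$. Then the other terms of $F_i^+$ sum to at least $(y-K\ell)_+^2/(2K)$. For $i\ne b$, this follows by merging them and using $n_i<1/K$. For $i=b$, it follows from the term of the recommended treatment arm $a^\circ$, which has $n_{a^\circ}\ge1/K$. Since $\gamma<1/(2K)$, we obtain $y<1+K\ell\le3/2$. The first term is then at least
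$$\frac{(\ell-n^+/2)^2}{2n^+}>\frac{49\ell}{32}>\gamma,$$
which is a contradiction.

Hence $n_i\ge\ell/4-1/T'\ge\ell/5$. For $n\ge\ell/5$, the derivative of $\phi(n,n(1-y)+\ell)$ in $n$ is at least $-\ell^2/(2n^2)\ge-25/2$. Thus $F_i^+(y)\ge F_i(y)-25/(2T')$, which proves the claim.

Misidentification therefore implies $W\ge\gamma T-25$. The blocks are determined by $(N_1,\dots,N_K,b)$, which takes at most $KT^K$ values. A union bound and (4) complete the proof. ∎

### C.3. Two Bounds on the Cost

**Lemma C.2.** *If $a\ne i$ and $n_a>0$, then $F_i(y)\ge2\ell-4\ell^2/n_a$ for all $y$.*

*Proof.* The first term of $F_i$ is at least $2\ell(1-y)$. This follows from $(A+B)^2\ge4AB$ when $y\le1$, and it is trivial when $y>1$. By (3) with $\lambda=2\ell/n_a$, the term of $a$ is at least $2\ell y-4\ell^2/n_a$. ∎

For the rest of this subsection and in Appendix C.4, let $c=c_K$, $\kappa=1/2-1/K$ and $\ell=\kappa/K$.

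**Lemma C.3.** *Let $w_0,\dots,w_k>0$ have sum $t\le1$. Let $\ell_0=\ell$ and $\ell_1,\dots,\ell_k\ge0$ satisfy $\sum_{j=0}^k\ell_j=\kappa$. Put $p=w_0/t$, $d=p-1/K$ and $u_j=\kappa/t-\ell_j/w_j$. If $u_j\ge-p$ for all $j\ge1$, then*
$$G(y)=\phi\big(w_0,w_0(1-y)+\ell\big)+\sum_{j\ge1}\phi(w_j,w_jy-\ell_j)$$
*satisfies, for all $y$,*
$$2\big(G(y)-c\big)\ge\sum_{j\ge0}w_ju_j^2-td^2-(1-t)(2c+2\kappa d).$$

*Proof.* We have $\sum_{j\ge0}w_ju_j=0$ and $w_0u_0=\kappa d$. At $y^*=\kappa/t+p$, the second arguments of $\phi$ equal $w_j\lambda_j$, where $\lambda_0=1-p-u_0$ and $\lambda_j=u_j+p\ge0$ for $j\ge1$. Moreover, $w_0\lambda_0=\sum_{j\ge1}w_j\lambda_j$. Hence $\lambda_0\ge0$ and $G'(y^*)=0$. Since $G$ is convex,
$$2G(y)\ge\sum_{j\ge0}w_j\lambda_j^2=\sum_{j\ge0}w_ju_j^2-2\kappa d+tp(1-p).$$
The lemma follows from $p(1-p)=2c+2\kappa d-d^2$. ∎

### C.4. The Inequality for $K\ge7$

**Lemma C.4.** *Let $K\ge7$. Under the recommendation rule of Algorithm 1, every treatment arm $i$ that is not recommended satisfies $F_i(y)\ge c$ for all $y$.*

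*Proof.* For $K\ge7$, we have
$$2c<\frac18<\kappa^2,\qquad\kappa\ge\frac5{14},\qquad\frac1K<\nu\le\frac2K\Big(1-\frac3{K^2}\Big),\qquad\nu<0.26,\qquad2\ell-\frac{4\ell^2}\nu=c.\tag{6}$$
The bounds on $\nu$ follow from $\nu=\frac2K\big(1-\frac{K-4}{K(K-3)}\big)$, which equals $25/98$ at $K=7$. We may assume $n_i>0$, since otherwise $F_i=\infty$. Write $a=a^\circ$.

**Case 1: $n_a\ge\nu$.** Then $i\ne a$, and Lemma C.2 with (6) gives $F_i\ge c$.

**Case 2: $n_a<\min\{\nu,1/K+\sqrt{r/3}\}$.** Then $b$ is recommended, so $i\ne b$. We use Lemma C.3 with $t=1$, $w_0=p=n_i$ and $d=p-1/K$.

If $d\le0$, merge all terms except the first. Then $u_0=\kappa d/p$ and $u_1=-\kappa d/(1-p)\ge0$. Since $p(1-p)\le2c<\kappa^2$,
$$2(F_i-c)\ge d^2\Big(\frac{\kappa^2}{p(1-p)}-1\Big)\ge0.$$

If $d>0$, then $d<1/K$ and $\rho:=3d^2<r$. Write $\phi(r,ry)=\phi(\rho,\rho y)+\phi(r-\rho,(r-\rho)y)$. Keep the first part as a block, and merge the second with the terms $j\ne i$. The three blocks have lengths $p$, $\rho$ and $1-p-\rho$, and
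$$u_0=\frac{\kappa d}p,\qquad u_1=\kappa,\qquad u_2=-\frac{\kappa(d+\rho)}{1-p-\rho}.$$
We have $d+\rho<p$ and $1-p-\rho>1-2/7-3/49>\kappa$. Thus $u_2\ge-p$, and Lemma C.3 gives
$$2(F_i-c)\ge\kappa^2\Big(\frac{d^2}p+3d^2+\frac{d^2}{1-p}\Big)-d^2.$$
Since $p<0.26$, we have $p(1-p)<1/5$. The right-hand side is therefore at least $(8\kappa^2-1)d^2\ge0$.

**Case 3: $1/K+\sqrt{r/3}\le n_a<\nu$.** Then $i\ne a$. Put $t=1-r$, $p_j=n_j/t$ and $d_j=p_j-1/K$. We have $r\le3(n_a-1/K)^2<3/K^2$. Together with (6), this yields
$$0\le d_a\le1/K,\qquad d_i\le d_a,\qquad r\le3d_a^2.$$

Discard the last term of $F_i$, and merge the $K-2$ treatment arms other than $i$ and $a$. The merged block has length
$$w=1-r-n_a-n_i\ge1-\frac3{K^2}-\frac4K\ge\kappa,$$
where the last inequality uses $K\ge7$. In Lemma C.3, the blocks of $i$, of $a$ and of the rest have
$$u_0=\frac{\kappa d_i}{n_i},\qquad u_1=\frac{\kappa d_a}{n_a}\ge0,\qquad u_2=-\frac{\kappa(d_a+d_i)}w.$$
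Since $d_a+d_i\le p_i$ and $w\ge\kappa$, we have $u_2\ge-p_i$. Define
$$\chi^2=\frac{d_a^2}{p_a}+\frac{d_i^2}{p_i}+\frac{(d_a+d_i)^2}{1-p_a-p_i}.$$
Then $\sum_jw_ju_j^2=\kappa^2\chi^2/t\ge\kappa^2\chi^2$. By Lemma C.3, it suffices to show
$$\chi^2\ge\frac{d_i^2}{\kappa^2}+3d_a^2\Big(\frac{2c}{\kappa^2}+\frac{2(d_i)_+}\kappa\Big).\tag{7}$$

*Suppose that $d_i\ge0$.* By (6) and $d_a\le1/7$, the right-hand side of (7) is at most $8d_i^2+3d_a^2+3d_ad_i$. By the Cauchy–Schwarz inequality,
$$\chi^2\ge\frac{(d_a+d_i)^2}{(p_a+p_i)(1-p_a-p_i)}\ge4(d_a+d_i)^2.$$
The difference between the two bounds is $d_a^2+5d_ad_i-4d_i^2$. It is nonnegative because $d_i\le d_a$.

*Suppose that $d_i<0$ and $p_i\le\kappa^2$.* Then $d_i^2/p_i\ge d_i^2/\kappa^2$ and $1/p_a\ge K/2>3$, so (7) holds. For $K\ge8$ this covers every $d_i<0$, because $1/K\le1/8<\kappa^2$.

*Suppose that $K=7$, $d_i<0$ and $p_i>\kappa^2=25/196$.* Let $\delta=-d_i$, so that $\delta<3/196$. Here $1/\kappa^2=7.84$, $6c/\kappa^2=2.88$, $1/p_i>7$ and $1-p_a-p_i<0.73$. It therefore suffices to show
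$$\Big(\frac1{p_a}-2.88\Big)d_a^2+\frac{(d_a-\delta)^2}{0.73}\ge0.84\,\delta^2.$$
If $d_a\ge2\delta$, then $1/p_a\ge3.5$ makes the first term at least $2.48\,\delta^2$. If $d_a<2\delta$, then $p_a<34/196$, so $1/p_a-2.88>2.88$. By the Cauchy–Schwarz inequality, the left-hand side is then at least $\delta^2/(1/2.88+0.73)>0.9\,\delta^2$. ∎

### C.5. Completion of the Proofs

*Proof of Theorem 6.1.* For $K\ge7$, we have $\ell<1/(2K)$, $c_K/\ell=(K-1)/(K-2)\le6/5$ and $c_K<1/(2(K+1))$. The threshold is at least $1/K$ by (6). Apply Lemmas C.1 and C.4 with $\gamma=c_K$. ∎

*Proof of Proposition 6.4.* We apply Lemma C.1 with $\gamma=\ell=1/(2(K+2))$, noting that $4\ell\ge1/K$. If $n_{a^\circ}\ge4\ell$, Lemma C.2 gives $F_i\ge\ell$ for every $i\ne a^\circ$.

Otherwise $i\ne b$ and $p:=n_i<4\ell=1-2K\ell$. Use (3) with $\lambda=1-p$ in the first term of $F_i$ and with $\lambda=p$ in all other terms. The variable $y$ cancels, and
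$$F_i(y)\ge\frac{p(1-p)}2+\ell(1-Kp)=\ell+\frac p2(1-2K\ell-p)\ge\ell.\qquad∎$$

## D. Proofs of Theorem 5.1 and Corollary 5.2

We again take $\Delta=1$. Write $D(\lambda)=\sum_a(E_a-\lambda)_+$.

**Necessity.** Let $0<\lambda<\min\{E_{(2)},1/8\}$ and $s=\sqrt{2\lambda}$. Suppose that $D(\lambda)>1/2-s$. Apply Lemma 4.1 and (1) with
$$B=\{a:E_a>\lambda\},\qquad h_a=\lceil T(E_a-\lambda)/D(\lambda)\rceil.$$
Along a subsequence of budgets, some fixed $a\in B$ has normalized exponent at most
$$\lambda+\Big(\frac12-s\Big)\frac{E_a-\lambda}{D(\lambda)}<E_a,$$
so $E$ is not attainable.

By continuity, an attainable $E$ satisfies the inequality in (2) on $[0,\min\{E_{(2)},1/8\}]$. If $E_{(2)}>1/8$, that inequality fails at $\lambda=1/8$. Hence $E_{(2)}\le1/8$, and (2) holds.

**Sufficiency.** Give treatment arm $a$ the score $S_a(n)-n/2+E_aT$ after $n\ge0$ draws. In each round, draw a treatment arm with the largest score, and recommend $A_T$. Let $\lambda T$ be the minimum over rounds of the largest score. In this proof, $N_a$ denotes the total number of draws of $a$.

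Suppose that the model is $P_i$ and $i\ne A_T$. As in Appendix C.2, the final score of $i$ is at most $\lambda T$, and a treatment arm has score at least $\lambda T$ whenever it is drawn. In particular, $N_a\ge1$ implies $E_a\ge\lambda$. With $m_j=(N_j-1)_+$, it follows that
$$-Z_i(N_i)\ge\frac{N_i}2+(E_i-\lambda)_+T,\qquad Z_j(m_j)\ge\frac{m_j}2-(E_j-\lambda)_+T\quad(j\ne i).$$

Let $W$ be the sum of $\phi$ over these blocks, whose total length is at least $T-K$. For $s\in[0,1/2]$, use (3) with the multiplier $1-s$ for $i$ and $s$ for the others. This gives
$$W\ge T\Big[\frac{s(1-s)}2-sD(\lambda)+(E_i-\lambda)_+\Big]-\frac K8.$$

If $\lambda\le0$, the choice $s=0$ makes the bracket at least $E_i$. If $\lambda>0$, put $\lambda'=\min\{\lambda,E_{(2)}\}$ and $s=\sqrt{2\lambda'}$. By (2), $D(\lambda)\le D(\lambda')\le1/2-s$, so the bracket is at least $\lambda'+(E_i-\lambda)_+$.

This quantity is at least $E_i$ when $\lambda\le E_{(2)}$. When $\lambda>E_{(2)}$, only the treatment arm with the largest $E_a$ is ever drawn. It is then $A_T$, so $E_i\le E_{(2)}=\lambda'$.

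Thus misidentification implies $W\ge E_iT-K/8$. Inequality (4) and a union bound over the at most $(T+1)^K$ vectors of counts complete the proof. ∎

*Proof of Corollary 5.2.* For every $k\ge2$ and $s\ge0$,
$$k\Big(c_k-\frac{s^2}2\Big)+s=\frac12-\frac k2\Big(s-\frac1k\Big)^2.\tag{8}$$
A common exponent larger than $c_m$ on $m$ treatment arms therefore violates (2) at $\lambda=1/(2m^2)$.

If these treatment arms have exponent $c_m$, then (2) at $\lambda=1/(2K^2)$ gives $\sum_aE_a\le Kc_K$. Since $mc_m+(K-m)/(2mK)=Kc_K$, the common exponent of the others is at most $1/(2mK)$.

Conversely, the vector with these two values satisfies (2). Use (8) with $k=K$ when $\lambda\le1/(2mK)$, and with $k=m$ otherwise. ∎

## E. Remaining Proofs

*Proof of Proposition 5.3.* Take $\sigma=1$. Lemma 1 of Kaufmann et al. (2016) states that
$$\sum_a\mathbb E_Q[T_a]\,\mathrm{KL}(Q^a,P^a)\ge d\big(\mathbb P_Q(\mathcal E),\mathbb P_P(\mathcal E)\big)$$
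for every event $\mathcal E$ determined by the experiment. Here $T_a$ is the number of draws of $a$, $P^a$ and $Q^a$ are its outcome distributions, and $d$ is the Bernoulli KL divergence.

Let $Q$ be Gaussian with means $(\varepsilon,0,-1,\dots,-1)$, where $\varepsilon\in(0,1)$. Pass to a subsequence along which $\mathbb E_Q[T_a]/T\to w_a$. Since $\mathbb P_Q(\widehat a_T=1)\to1$, the exponent under any Gaussian $P$ with $a^*(P)\ne1$ is at most $\sum_aw_a\mathrm{KL}(Q^a,P^a)$.

Sending the mean of one treatment arm $a\ge3$ to infinity gives $w_a\ge2\gamma$. Lowering the first mean and raising the second by $(1+\varepsilon)/2$ produces a gap of one, and gives $(w_1+w_2)(1+\varepsilon)^2/8\ge\gamma$. Summing and letting $\varepsilon\to0$ yields $1\ge2\gamma(K-2)+8\gamma$. Finally, $1/(2c_K)=K+1+1/(K-1)<K+2$. ∎

*Proof of Corollary 6.2.* By Hoeffding's lemma, $\mathcal P\subset\mathcal P(\Delta,1/2)$. Theorem 6.1 then gives an exponent of at least $4c_K\Delta^2$.

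For the converse, let $\kappa=1/2-1/K$. Apply Lemma 4.1 with $B=[K]$, $h_a=\lceil T/K\rceil$, and Bernoulli distributions $P^\pm$ and $Q^\pm$ with means $1/2\pm\Delta/2$ and $1/2\pm\kappa\Delta$. A Taylor expansion gives
$$\alpha=\frac{2\Delta^2}{K^2}+O(\Delta^4),\qquad\beta=2\Delta^2\Big(1-\frac1K\Big)^2+O(\Delta^4).$$
The exponent is thus at most $\alpha+(\beta-\alpha)/K=4c_K\Delta^2+O(\Delta^4)$. ∎

*Proof of Proposition 6.3.* We use the notation of Appendix C.2. By the strong law of large numbers, $\varepsilon_T=\max_{a,\,n\le T}|Z_a(n)|/T'\to0$ almost surely. The inequalities (5) give
$$\Big(n_a+\frac1{T'}\Big)(\theta-\mu_a)\ge\ell-\varepsilon_T,\qquad n_a(\theta-\mu_a)\le\ell+\varepsilon_T,\qquad r(\theta-\mu_b)\le2\varepsilon_T.$$
The first keeps every $\theta-\mu_a$ above a positive constant for large $T$, so the third gives $r\to0$. Some $n_a$ then exceeds $1/(2K)$, so the second shows that $\theta$ is bounded.

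Consequently $n_a\to\ell/(\theta^*-\mu_a)$, where $\theta^*>\max_a\mu_a$ is the unique solution of $\sum_a\ell/(\theta^*-\mu_a)=1$. The best treatment arm has the strictly largest limit, and this limit exceeds $1/K$. Almost surely, it is therefore recommended for all large $T$. ∎
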